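\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}[thr]{Lemma}
\newtheorem{observation}[thr]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thr]{Definition}
\newtheorem{ex}[thr]{Example}
\newtheorem{pr}[thr]{Problem}
\theoremstyle{remark}
\newtheorem{remr}[thr]{Remark}
\numberwithin{equation}{section}
\def\psd{\operatorname{psd}}
\def\tr{\operatorname{tr}}
\def\rk{\operatorname{rank}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\one{\mathbf{1}}

\begin{document}

\title{Matrices of full and almost full positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The PSD rank of a nonnegative $n\times n$ matrix is at most $n$. We prove that it equals $n$ if and only if the entrywise square root of the matrix can be made strictly diagonally dominant by permuting and scaling the columns. Thus the question whether the PSD rank is at most $n-1$ is a linear program in the square roots of the entries, and it has the same answer for real and complex factorizations. In contrast, it is $\exists\R$-complete to decide whether the PSD rank is at most $n-2$, over either field.
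\end{abstract}

\maketitle

\section{Introduction}

Consider a nonnegative $n\times m$ matrix $A$ with entries $A(i|j)$, where $n\leqslant m$, and let $\F$ be $\R$ or $\C$. A \textit{PSD factorization} of $A$ of size $r$ consists of Hermitian positive semidefinite matrices $B_1,\ldots,B_n,C_1,\ldots,C_m\in\F^{r\times r}$ with $A(i|j)=\tr(B_iC_j)$. The least possible size is the \textit{PSD rank} $\psd_\F(A)$. This invariant measures the size of semidefinite formulations of polytopes and the cost of certain quantum communication tasks, see~\cite{FMPTW,GPT} and the survey~\cite{PSD}. Diagonal factors show that
$$\psd_\C(A)\leqslant\psd_\R(A)\leqslant n.$$

Shitov proved that deciding $\psd_\F(A)\leqslant r$ is $\exists\R$-complete, that is, polynomial-time equivalent to the existential theory of the reals. The real case is in~\cite{Sh17}, and the complex case is in~\cite{Sh24}. At the lower end of the range the problem is easier, since every fixed $r$ can be handled in polynomial time~\cite{Sh18}. Our paper is about the upper end. The reduction in~\cite{Sh17} attaches $k$ small gadgets to an $h\times h$ matrix, obtains a matrix of order $2k+h$, and asks for a factorization of size $2k+3$. However many gadgets are used, the target stays at distance $h-3$ from the trivial bound. This distance still grows with the input formula, and we ask how small it can be made.

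\begin{pr}\label{prob}
Fix $c\geqslant1$. Given a nonnegative matrix $A\in\mathbb{Z}^{n\times n}$, is $\psd_\F(A)\leqslant n-c$?
\end{pr}

We solve the case $c=1$ by an explicit description of the matrices of full PSD rank. For every $c\geqslant2$, we show that the problem is $\exists\R$-complete, which strengthens the hardness results for PSD rank in~\cite{Sh17,Sh24}. As an application of the description, we prove a conjecture of Kubjas, Robeva, and Robinson~\cite{KRR} on the boundary of the set of matrices of PSD rank at most $r$, in the case of positive matrices with $r+1$ rows.

The closest earlier work concerns complex factorizations in which all factors have rank at most one. The least size of such a factorization is the \textit{phaseless rank} of the entrywise square root of $A$. Camion and Hoffman~\cite{CH} characterized the square matrices of full phaseless rank by diagonal dominance, and Goucha and Gouveia~\cite{GG} extended this to rectangular matrices. These results give a sufficient condition for $\psd_\C(A)<n$, a version of which is also due to Lee, Wei, and de Wolf~\cite{LWW}. We prove that the condition is necessary, so factors of higher rank never help to get below $n$. In the direction of exact descriptions, the matrices of PSD rank two are well understood through the geometry of nested ellipses~\cite{PSD,KMO,KRR}, and this covers $c=1$ for $n=3$.

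\section{Dominant matrices}

This section collects the facts on diagonal dominance that we use and states our results. We write $\sqrt A$ for the entrywise nonnegative square root of $A$, and $a\circ a$ for the entrywise square of $a$. The all-ones vector and matrix are $\one$ and $J$.

\begin{defn}\label{defdom}
A nonnegative square matrix $a$ is \textit{dominant} if there is a positive vector $x$ such that
$$a(i|i)x_i>\sum_{j\neq i}a(i|j)x_j\quad\mbox{for all }i.$$
Equivalently, $\langle a\rangle x>0$, where $\langle a\rangle$ is obtained from $a$ by changing the signs of the off-diagonal entries.
\end{defn}

Dominance is preserved if we increase diagonal entries or pass to a principal submatrix. The next lemma belongs to the theory of M-matrices, see~\cite[Chapter~6]{BP}.

\begin{lem}\label{lemM}
Let $b$ be a dominant matrix. Then
\begin{itemize}
\item[(a)] every complex matrix with entrywise absolute value $b$ is nonsingular;
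\item[(b)] the matrix $\langle b\rangle^{-1}$ is nonnegative;
\item[(c)] a nonnegative matrix $\left(\begin{smallmatrix}\sigma&q^\top\\p&b\end{smallmatrix}\right)$ with $\sigma\in\R$ is dominant if and only if $\sigma>q^\top\langle b\rangle^{-1}p$.
\end{itemize}
\end{lem}

\begin{proof}
After a scaling of rows and columns, a matrix as in (a) becomes $I-P$, where the absolute values in each row of $P$ sum to less than one. Its inverse is $I+P+P^2+\ldots$, which proves (a). For $\langle b\rangle$, the scaling factors are positive and $P$ is nonnegative, so (b) follows.

If the matrix in (c) satisfies Definition~\ref{defdom} with the vector $(1,x)$, then $\langle b\rangle x>p$ and $\sigma>q^\top x\geqslant q^\top\langle b\rangle^{-1}p$. For the converse, take $x=\langle b\rangle^{-1}(p+\varepsilon\one)$ with a small $\varepsilon>0$.
\end{proof}

Here are our two main results.

\begin{thr}\label{thrfull}
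Let $A$ be a nonnegative $n\times m$ matrix with $n\leqslant m$, and let $a=\sqrt A$. The following are equivalent:
\begin{itemize}
\item[(1)] $\psd_\R(A)=n$;
\item[(2)] $\psd_\C(A)=n$;
\item[(3)] some $n$ columns of $a$, taken in a suitable order, form a dominant matrix;
\item[(4)] no nonzero nonnegative vector $y$ satisfies
\begin{equation}\label{eqLP}
y_i\,a(i|j)\leqslant\sum_{k\neq i}y_k\,a(k|j)\quad\mbox{for all }i,j.
\end{equation}
\end{itemize}
\end{thr}

\begin{thr}\label{thrhard}
For $\F\in\{\R,\C\}$ and every $c\geqslant2$, Problem~\ref{prob} is $\exists\R$-complete, even if the entries of $A$ are bounded by a polynomial in $n$.
\end{thr}

The equivalence of (3) and (4) and the implication from (2) to (4) are known~\cite{CH,GG}. The main point of Theorem~\ref{thrfull} is the implication from (3) to (2).

\begin{ex}\label{excirc}
A circulant matrix with first row $(t_1,\ldots,t_n)$ has PSD rank $n$ if and only if one of the numbers $\sqrt{t_i}$ exceeds the sum of the others. Indeed, either (3) holds with $x=\one$, or $y=\one$ solves~\eqref{eqLP}. The case $n=3$ is Example~2.7 in~\cite{PSD}.
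\end{ex}

Section~3 proves a rank bound for block matrices, from which Theorem~\ref{thrfull} will follow. The next two sections prepare the proof of Theorem~\ref{thrhard}. Section~4 encodes planar linkages in an extremal problem for unit vectors of unrestricted dimension, and Section~5 expresses that problem through PSD rank. Section~6 completes both proofs and treats the conjecture of Kubjas, Robeva, and Robinson.

\section{PSD rank and block matrices}

We write $\|Z\|$ for the Frobenius norm of a matrix or vector $Z$, and $\|Z\|_1$ for the sum of its singular values. One has $\|Z\|\leqslant\|Z\|_1$, with equality if and only if $\rk(Z)\leqslant1$.

A \textit{lift} of a nonnegative matrix $a$ is a block matrix $N=(N_{ij})$ with $\|N_{ij}\|=a(i|j)$ for all $i,j$. The heights of the block rows and the widths of the block columns are arbitrary. The following is a standard reformulation of the PSD rank, compare~\cite[Section~2]{Sh17}.

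\begin{observation}\label{obslift}
The number $\psd_\F(A)$ is the least rank of a lift of $\sqrt A$ over $\F$.
\end{observation}

\begin{proof}
If $B_i=X_i^*X_i$ and $C_j=Y_jY_j^*$, then $\tr(B_iC_j)=\|X_iY_j\|^2$. A block matrix has rank at most $r$ if and only if it has the form $(X_iY_j)$, where every $X_i$ has $r$ columns and every $Y_j$ has $r$ rows.
\end{proof}

So we need to bound the rank of a block matrix from the norms of its blocks. The classical block version of diagonal dominance~\cite{FV} uses the inverses of the diagonal blocks, over which we have no control. Nor is it enough to keep the largest singular value of each diagonal block, since it can be much smaller than the Frobenius norm. We choose the singular values by averaging.

For a matrix $N$ with $n$ block rows and $n$ block columns, let $|N|$ be the $n\times n$ matrix with diagonal entries $\|N_{ii}\|_1$ and off-diagonal entries $\|N_{ij}\|$.

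\begin{lem}\label{lemkey}
If $|N|$ is dominant, then $\rk(N)\geqslant n$.
\end{lem}

\begin{proof}
The case $n=1$ is clear, so let $n\geqslant2$. Take a singular value decomposition $N_{11}=\sum_s\sigma_su_sv_s^*$, where $(u_s)$ and $(v_s)$ are orthonormal families. Let $N^s$ be obtained from $N$ by multiplying the first block row by $u_s^*$ on the left and the first block column by $v_s$ on the right. Then $\rk(N^s)\leqslant\rk(N)$, and we can write
$$|N|=\begin{pmatrix}\sum_s\sigma_s&q^\top\\p&b\end{pmatrix},\qquad
|N^s|=\begin{pmatrix}\sigma_s&q_s^\top\\p_s&b\end{pmatrix}$$
with the same dominant matrix $b$. For all $i,j\geqslant2$, the Cauchy--Schwarz and Bessel inequalities give
$$\sum_s q_s(j)\,p_s(i)=\sum_s\|u_s^*N_{1j}\|\,\|N_{i1}v_s\|\leqslant\|N_{1j}\|\,\|N_{i1}\|=q(j)\,p(i).$$
By parts (b) and (c) of Lemma~\ref{lemM}, it follows that
$$\sum_s q_s^\top\langle b\rangle^{-1}p_s\leqslant q^\top\langle b\rangle^{-1}p<\sum_s\sigma_s.$$
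Hence $q_s^\top\langle b\rangle^{-1}p_s<\sigma_s$ for some $s$, and then $|N^s|$ is dominant by part (c).

We have reduced the first block row to one row and the first block column to one column. This preserved dominance and did not increase the rank. Doing the same for the indexes $2,\ldots,n$ in turn, we reach an ordinary $n\times n$ matrix whose entrywise absolute value is dominant. It is nonsingular by Lemma~\ref{lemM}(a).
\end{proof}

\section{Linkages and an extremal problem}

Call a graph \textit{realizable} if its vertices can be mapped to $\R^2$, not necessarily injectively, so that every edge has length one. Our reduction starts from the following result on linkages with unit edge lengths.

\begin{thr}[Schaefer~\cite{Sch}]\label{thrlink}
It is $\exists\R$-complete to decide whether a given graph is realizable.
\end{thr}

Fix a graph $G$ with edges $1,\ldots,d$, where $d\geqslant1$. Orient the edges and the fundamental cycles with respect to a spanning forest. Let $\ell_{ek}\in\{0,\pm1\}$ be the signed incidence of the edge $e$ with the $k$th cycle. Then $G$ is realizable if and only if there are unit vectors $z_1,\ldots,z_d\in\R^2$ such that
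\begin{equation}\label{eqcyc}
\sum_e\ell_{ek}z_e=0\quad\mbox{for all }k.
\end{equation}

The blocks of a lift can have any size, so the requirement that the vectors lie in a plane has to be expressed by norms. To do this, we complete each $z_e$ to a triple of unit vectors with sum zero. We also add one triple of large weight, whose role is to select the plane.

\begin{defn}\label{defQ}
Let $\nu=3d+3$, and index the coordinates of $\R^\nu$ by the pairs $(e,\alpha)$ with $e\in\{0,\ldots,d\}$ and $\alpha\in\{1,2,3\}$. Put $K=200d$, and define the following matrices.
\begin{itemize}
\item $L$ has $\nu$ rows and one column for each fundamental cycle. Its $((e,1),k)$ entry is $\ell_{ek}$ for $e\geqslant1$, and its other entries are zero.
\item $\Pi$ is the block diagonal orthogonal projector with one $3\times3$ block $I-J/3$ for each $e$.
\item $D$ is the diagonal matrix with $K$ at the three positions $(0,\alpha)$ and $1$ at all other diagonal positions.
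\end{itemize}
Finally, set $w=D\one$, $T=\tr D=603d$, $\lambda=1+\|L\|^2$, and
$$Q=\Pi\left(D-\lambda^{-1}LL^\top\right)\Pi,\qquad\delta_\C=T,\qquad\delta_\R=T/\sqrt2.$$
\end{defn}

The matrix $Q$ is PSD, and $Q\one=0$. Since $D$ commutes with $\Pi$, the matrix $D-Q=D(I-\Pi)+\lambda^{-1}\Pi LL^\top\Pi$ is PSD as well.

A matrix $X$ over $\F$, with any number of rows, is \textit{admissible} if it has $\nu$ columns $x_{e\alpha}$, all of norm one, and $Xw=0$. For such a matrix we put
$$g_e=x_{e1}+x_{e2}+x_{e3},\qquad S=XQX^*,\qquad\Delta=T-\tr S.$$
We have $\tr(XDX^*)=T$, so
\begin{equation}\label{eqdelta}
\Delta=\tr\left(X(D-Q)X^*\right)=\frac K3\|g_0\|^2+\frac13\sum_{e=1}^d\|g_e\|^2+\frac1\lambda\|X\Pi L\|^2.
\end{equation}
Therefore $\Delta\geqslant0$, and $\Delta=0$ if and only if $XL=0$ and all the $g_e$ vanish. In this case $S=XDX^*$, and so $\rk(S)=\rk(X)$.

\begin{lem}\label{lemext}
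Every admissible $X$ over $\F$ satisfies $\|XQX^*\|\leqslant\delta_\F$. Equality holds for some admissible $X$ if and only if $G$ is realizable.
\end{lem}

\begin{proof}
\textit{Step 1.} Suppose that unit vectors $z_1,\ldots,z_d\in\R^2$ satisfy~\eqref{eqcyc}, and let $z_0\in\R^2$ be any unit vector. Put $x_{e1}=z_e$, and let $x_{e2},x_{e3}$ be the rotations of $z_e$ by $\pm2\pi/3$. This gives an admissible real $2\times\nu$ matrix with $\Delta=0$ and $S=(T/2)I_2$. Identifying $\R^2$ with $\C$, we also get an admissible complex $1\times\nu$ matrix with $S=T$. In both cases $\|S\|=\delta_\F$. It remains to prove the inequality and to show that equality implies realizability.

\textit{Step 2.} Let $\F=\C$. We have $\|S\|\leqslant\tr S\leqslant T$, and $\|S\|=T$ forces $\Delta=0$ and $\rk(X)=1$. Then the vectors $x_{e1}$ satisfy~\eqref{eqcyc} and lie in a complex line, which is a Euclidean plane. So $G$ is realizable. In the remaining steps, $\F=\R$.

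\textit{Step 3.} Real unit vectors $x_1,x_2,x_3$ with sum $g$ satisfy
$$\left|2x_1^\top x_2+1\right|=\left|g^\top(x_1+x_2-x_3)\right|\leqslant3\|g\|,$$
and the same bound holds for the other pairs. So their Gram matrix is $\frac32(I-J/3)+E$, where $E$ has zero diagonal and entries of absolute value at most $\frac32\|g\|$. Hence the eigenvalues of the Gram matrix, and those of $\sum_\alpha x_\alpha x_\alpha^\top$, are at most $\frac32+3\|g\|$.

\textit{Step 4.} Write the largest eigenvalue of $S$ as $T/2+\mu$, and put $\gamma=\sum_{e=1}^d\|g_e\|$. The condition $Xw=0$ says that $Kg_0=-g_1-\ldots-g_d$, so $K\|g_0\|\leqslant\gamma$. Since $XDX^\top-S$ is PSD and $T=3(K+d)$, Step~3 gives
$$\mu\leqslant3K\|g_0\|+3\gamma\leqslant6\gamma.$$
We also have $\gamma\leqslant3d$, and~\eqref{eqdelta} together with the Cauchy--Schwarz inequality gives $\gamma^2\leqslant3d\Delta$.

\textit{Step 5.} Assume $\mu>0$. Then Step~4 shows that $\Delta>0$, $\mu\leqslant18d$, and $2\mu^2\leqslant216d\Delta$. The other eigenvalues of $S$ are nonnegative, and their sum is $\rho=T/2-\mu-\Delta$. Therefore
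\begin{align*}
\|S\|^2&\leqslant(T/2+\mu)^2+\rho^2\leqslant(T/2+\mu)^2+(T/2-\mu)\rho\\
&=T^2/2+2\mu^2-(T/2-\mu)\Delta\leqslant T^2/2-(T/2-234d)\Delta<T^2/2.
\end{align*}

\textit{Step 6.} Assume $\mu\leqslant0$. Then $\|S\|^2\leqslant(T/2)\tr S\leqslant T^2/2$. If $\|S\|^2=T^2/2$, then $\Delta=0$ and every nonzero eigenvalue of $S$ equals $T/2$. So $\rk(X)=\rk(S)=2$. The vectors $x_{e1}$ lie in a plane and satisfy~\eqref{eqcyc}, and $G$ is realizable.
\end{proof}

We need a bilinear form of this statement that involves a single positive matrix. Put
\begin{equation}\label{eqW}
W=Q+2ww^\top.
\end{equation}
Since $Q$ and $D-Q$ are PSD, we have $|Q(i|j)|\leqslant\sqrt{w_iw_j}\leqslant w_iw_j$. So $W$ is symmetric and has positive entries.

\begin{lem}\label{lembil}
The graph $G$ is realizable if and only if there are matrices $X,Y$ over $\F$, each having $\nu$ columns of norm one, such that
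$$XW\one=0,\qquad YW\one=0,\qquad\|XWY^*\|=\delta_\F.$$
\end{lem}

\begin{proof}
We have $W\one=2Tw$. So the first two conditions say that $X$ and $Y$ are admissible, and they imply $XWY^*=XQY^*$. If $G$ is realizable, we take $X=Y$ from Lemma~\ref{lemext}. Conversely, let $X,Y$ satisfy all three conditions, and put $U=XQ^{1/2}$, $V=YQ^{1/2}$. Then
$$\delta_\F^2=\|UV^*\|^2=\tr(U^*UV^*V)\leqslant\|U^*U\|\,\|V^*V\|=\|XQX^*\|\,\|YQY^*\|.$$
By Lemma~\ref{lemext}, both factors on the right equal $\delta_\F$, and $G$ is realizable.
\end{proof}

\section{A bordered triangular matrix}

Now we express the conditions of Lemma~\ref{lembil} by adding two rows and two columns to a triangular matrix.

\begin{defn}\label{defM}
Let $W$ be a symmetric $\nu\times\nu$ matrix with positive entries, let $\tau$ be the sum of these entries, and let $\delta\geqslant0$. We define the matrix of order $2\nu+2$
$$M=M(W,\delta)=\left(\begin{array}{cc|cc}
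I&W&0&0\\
0&I&\one&\one\\\hline
\one^\top&0&\tau&0\\
\one^\top&0&0&\delta
\end{array}\right).$$
\end{defn}

A lift could shrink the entries of $W$ or change their signs. The entry $\tau$ prevents this by forcing equality in a triangle inequality.

\begin{lem}\label{lemgad}
One has $\psd_\F(M\circ M)\leqslant2\nu$ if and only if there are matrices $X,Y$ over $\F$, each having $\nu$ columns of norm one, such that
$$XW\one=0,\qquad YW\one=0,\qquad\|XWY^*\|=\delta.$$
\end{lem}

\begin{proof}
\textit{Step 1.} Taking the Schur complement, we see that a matrix
\begin{equation}\label{eqschur}
\left(\begin{array}{cc|cc}
I_\nu&W'&0&0\\
0&I_\nu&Y_1^*&Y_2^*\\\hline
X_1&0&Z_{11}&Z_{12}\\
X_2&0&Z_{21}&Z_{22}
\end{array}\right)
\end{equation}
has rank $2\nu$ if and only if $Z_{kl}=-X_kW'Y_l^*$ for all $k,l\in\{1,2\}$. Given $X,Y$ as in the lemma, put $W'=W$, $X_1=Y_1=\one^\top$, $X_2=X$, $Y_2=Y$, and define $Z_{kl}$ by these equalities. The result is a lift of $M$ of rank $2\nu$, so $\psd_\F(M\circ M)\leqslant2\nu$ by Observation~\ref{obslift}.

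\textit{Step 2.} Conversely, let $N$ be a lift of $M$ of rank at most $2\nu$. Its first $2\nu$ block rows and block columns form a block triangular matrix whose diagonal blocks have norm one. The rank of this matrix is at least the sum of the ranks of its diagonal blocks, so each of them has rank one. Multiplying block rows and block columns by unitary matrices over $\F$, we may assume that each of these $2\nu$ blocks has $1$ in its upper left corner and zeros elsewhere.

Call the rows and columns of $N$ through these corners \textit{pivotal}. They intersect in a triangular matrix with unit diagonal. So the pivotal rows span the row space of $N$, and the pivotal columns span its column space.

\textit{Step 3.} A non-pivotal column in one of the first $\nu$ block columns vanishes in all pivotal rows, so it is zero by Step~2. Likewise, a non-pivotal row in one of the block rows $\nu+1,\ldots,2\nu$ is zero.

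Delete all non-pivotal rows and columns from the first $2\nu$ block rows and block columns of $N$. We get a matrix of the form~\eqref{eqschur} and of rank $2\nu$, with $|W'(i|j)|\leqslant W(i|j)$. By the previous paragraph, the columns of $X_1,X_2,Y_1,Y_2$ have norm exactly one. The blocks $Z_{kl}$ are unchanged, so Step~1 gives
\begin{equation}\label{eqfour}
\|X_1W'Y_1^*\|=\tau,\quad X_2W'Y_1^*=0,\quad X_1W'Y_2^*=0,\quad\|X_2W'Y_2^*\|=\delta.
\end{equation}

\textit{Step 4.} Let $x_i$ and $y_j$ be the columns of $X_1$ and $Y_1$. The matrix $X_1W'Y_1^*$ is the sum of the matrices $W'(i|j)x_iy_j^*$, whose norms are at most $W(i|j)$. The norm of the sum is $\tau=\sum_{i,j}W(i|j)$, so there is a matrix $Z$ of norm one such that
$$W'(i|j)\,x_iy_j^*=W(i|j)\,Z\quad\mbox{for all }i,j.$$
Since $W$ is positive, we get $Z=xy^*$ with unit vectors $x,y$, every $x_i$ is a multiple of $x$, and every $y_j$ is a multiple of $y$. In other words, there are diagonal unitary matrices $\Omega,\Theta$ over $\F$ with
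$$X_1=x\one^\top\Omega,\qquad Y_1=y\one^\top\Theta,\qquad W'=\Omega^*W\Theta.$$

\textit{Step 5.} The matrices $X=X_2\Omega^*$ and $Y=Y_2\Theta^*$ have columns of norm one. The last three equalities in~\eqref{eqfour} become $XW\one y^*=0$, $x\one^\top WY^*=0$, and $\|XWY^*\|=\delta$. As $W$ is real and symmetric, these are the required conditions.
\end{proof}

\section{The main results}

\begin{proof}[Proof of Theorem~\ref{thrfull}]
Assume (3). Every complex lift of $a$ contains a lift $N$ of a dominant $n\times n$ matrix, up to the order of the block columns. Since $\|N_{ii}\|_1\geqslant\|N_{ii}\|$, the matrix $|N|$ is dominant. Lemma~\ref{lemkey} and Observation~\ref{obslift} give (2). Clearly, (2) implies (1).

To see that (1) implies (4), we adapt the polygon construction of~\cite{CH,LWW}. Let $y$ be a nonzero nonnegative solution of~\eqref{eqLP}. For every $j$, the numbers $y_ia(i|j)$ are the side lengths of a closed, possibly degenerate, planar polygon. So there are unit row vectors $z_{ij}\in\R^2$ with $\sum_iy_ia(i|j)z_{ij}=0$. The $1\times2$ blocks $a(i|j)z_{ij}$ form a real lift $N$ of $a$ that has $n$ rows and satisfies $y^\top N=0$. Hence $\psd_\R(A)<n$.

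For the implication from (4) to (3), we repeat the proof of the Camion--Hoffman theorem given in~\cite{GG}. Let $v_{ij}$ be the $j$th column of $a$ with the signs of all entries except the $i$th one changed. Condition (4) says that no nonzero $y\geqslant0$ satisfies $y^\top v_{ij}\leqslant0$ for all $i,j$. By linear programming duality, some nonnegative combination of the $v_{ij}$ is a positive vector. By Carath\'eodory's theorem, we may assume that it has at most $n$ terms.

Only the vectors with first index $i$ can have a positive $i$th entry, so this combination is $\sum_ix_iv_{ij_i}$ with all $x_i>0$. Thus
$$a(i|j_i)x_i>\sum_{k\neq i}a(i|j_k)x_k\quad\mbox{for all }i.$$
If $j_i=j_k$ with $i\neq k$, these inequalities give both $x_i>x_k$ and $x_k>x_i$. So the columns $j_1,\ldots,j_n$ are distinct, and (3) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrhard}]
The problem lies in $\exists\R$, because it asks whether the equations $\|X_iY_j\|^2=A(i|j)$ have a solution in square matrices of order $n-c$.

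Given a graph $G$, construct $W$ by Definition~\ref{defQ} and~\eqref{eqW}, and put $M=M(W,\delta_\F)$. The entries of $9\lambda W$ and the number $2\delta_\F^2$ are integers, and $\lambda\leqslant1+d^2$. So $A=(18\lambda)^2\,M\circ M$ is an integer matrix of order $n=2\nu+2=6d+8$. It can be computed in polynomial time, and its entries are bounded by a polynomial in $n$. By Lemmas~\ref{lembil} and~\ref{lemgad}, we have $\psd_\F(A)\leqslant n-2$ if and only if $G$ is realizable. Theorem~\ref{thrlink} completes the proof for $c=2$. For larger $c$, append $c-2$ zero rows and $c-2$ zero columns to $A$.
\end{proof}

For $\F=\C$, the lift constructed from a realization of $G$ has $1\times1$ blocks. So it is also $\exists\R$-complete to decide whether an $n\times n$ matrix has phaseless rank at most $n-2$.

\begin{remr}
Theorem~\ref{thrfull} solves the case $c=1$ of Problem~\ref{prob} with polynomially many arithmetic operations, comparisons, and square roots. In a dominant matrix $a$, the identity is the unique permutation $\pi$ maximizing $\prod_ia(i|\pi(i))$. So the only possible order of the columns is found by solving an assignment problem. By Lemma~\ref{lemM}(c) and induction, it remains to check that the leading principal minors of $\langle a\rangle$ are positive.

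This takes polynomial time on a Turing machine if $\sqrt A$ has entries in $\mathbb{Z}[\sqrt2]$, and all the hard instances constructed above are of this kind. We do not claim polynomial bit complexity for arbitrary integer matrices. By Example~\ref{excirc}, that case includes the comparison of a sum of square roots with an integer.
\end{remr}

The equality case of Lemma~\ref{lemkey} has a further consequence. Kubjas, Robeva, and Robinson~\cite[Conjecture~4.1]{KRR} consider the matrices of PSD rank at most $r$ inside a variety of matrices of bounded ordinary rank. They conjecture that a matrix lies on the boundary of this set if and only if every factorization of size $r$ has at least $r+1$ row factors and at least $r+1$ column factors of rank one. They treat $r=2$ and give evidence for square matrices of order $r+1$. We prove the conjecture for positive matrices with $r+1$ rows, when the ambient variety is the whole matrix space.

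\begin{thr}\label{thrbd}
Let $3\leqslant n\leqslant m$, and let $\mathcal{P}\subset\R^{n\times m}$ be the set of nonnegative matrices of real PSD rank at most $n-1$. A positive matrix $A\in\mathcal{P}$ lies on the boundary of $\mathcal{P}$ if and only if, in every real factorization of $A$ of size $n-1$, all the $B_i$ and at least $n$ of the $C_j$ have rank one.
\end{thr}

\begin{proof}
\textit{Step 1.} Let $A$ be an interior point. For a small $\varepsilon>0$, the matrix $(I+\varepsilon J)^{-1}A$ has a factorization $(B_i),(C_j)$ of size $n-1$. Put $B=\sum_iB_i$. Then $(B_i+\varepsilon B),(C_j)$ is a factorization of $A$ whose row factors all have the same rank as $B$. If $\rk(B)\geqslant2$, it violates the condition of the theorem. Otherwise $A$ has rank one, and the condition is violated by a factorization into positive multiples of $I_{n-1}$.

\textit{Step 2.} Let $A$ be a boundary point, so that $A$ is a limit of positive matrices of PSD rank $n$. Apply Theorem~\ref{thrfull} to these matrices and pass to a subsequence. After a permutation of columns, the matrix $b$ formed by the first $n$ columns of $\sqrt A$ is then a limit of dominant matrices. By compactness, $\langle b\rangle x\geqslant0$ for some nonzero $x\geqslant0$. Since $b$ is positive, it follows that $x>0$ and that all proper principal submatrices of $b$ are dominant.

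\textit{Step 3.} Every nonnegative matrix $b'\neq b$ with $\langle b'\rangle\geqslant\langle b\rangle$ entrywise is dominant. Indeed, some coordinate of $\langle b'\rangle x$, say the $i$th, is positive. It stays positive if we decrease $x_i$ slightly. After this change, all other coordinates of $\langle b\rangle x$ are positive, and hence so are those of $\langle b'\rangle x$.

\textit{Step 4.} Take a factorization $B_i=X_i^\top X_i$, $C_j=Y_jY_j^\top$ of $A$ of size $n-1$. The blocks $N_{ij}=X_iY_j$ with $i,j\leqslant n$ form a lift $N$ of $b$ of rank at most $n-1$. By Lemma~\ref{lemkey} and Step~3, we have $|N|=b$. So $\|N_{ii}\|_1=\|N_{ii}\|$, which gives $N_{ii}=b(i|i)u_iv_i^\top$ with unit vectors $u_i,v_i$.

The $n\times n$ matrix $(u_i^\top N_{ij}v_j)$ is singular. It has the same diagonal as $b$, and its entries are bounded in absolute value by those of $b$. By Lemma~\ref{lemM}(a) and Step~3, we get $|u_i^\top N_{ij}v_j|=\|N_{ij}\|$ for all $i,j$. Hence $N_{ij}$ is a multiple of $u_iv_j^\top$, and every block row and block column of $N$ has rank one.

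\textit{Step 5.} By Step~2 and Lemma~\ref{lemkey}, the rank of $N$ is exactly $n-1$. Write $N=XY$, where $X$ has block rows $X_1,\ldots,X_n$ and $Y$ has block columns $Y_1,\ldots,Y_n$. Then $X$ has full column rank and $Y$ has full row rank. Therefore $\rk(B_i)=\rk(X_iY)=1$ and $\rk(C_j)=\rk(XY_j)=1$ for all $i,j\leqslant n$.
\end{proof}

\end{document}
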